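# THE MAXIMUM BALANCED FLOW IS AN ESSENTIALLY OPTIMAL APPROXIMATION FOR NETWORK INTERDICTION UNLESS FPT = W[1]

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the cut problem that accompanies the maximum balanced flow problem. Given a two-terminal network with $n$ vertices and $m$ arcs and a constant balancing rate $1/h$, it asks for an arc set of least capacity whose removal leaves no nonzero balanced flow. This is the $h$-route $s$-$t$ cut problem, and it has the same optimal value as network flow interdiction with $h-1$ removable arcs. The maximum balanced flow value approximates the optimum within the factor $h$. We prove that, unless FPT = W[1], no polynomial-time algorithm achieves the factor $h^{1-\varepsilon}$, $n^{1-\varepsilon}$ or $m^{1-\varepsilon}$ for any fixed $\varepsilon>0$, where $h$ is part of the input. This holds for acyclic directed networks and for simple undirected networks, with only two capacity values. Under the same assumption, we first show that a smallest set violating Hall's condition in a bipartite graph with edge set $E$ cannot be approximated within $|E|^{1-\varepsilon}$.

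## 1. Introduction

A flow is *balanced* with rate $1/h$ if no arc carries more than the fraction $1/h$ of its value. Minoux [15] introduced such flows in order to limit the damage caused by the failure of a link. Polynomial-time algorithms for a maximum balanced flow were given by Minoux [15] and Nakayama [16] for constant rates, and by Nakayama [17] for arbitrary rational rates. For integral $h$, balanced flows are the $h$-route flows of Kishimoto [12].

The reliability question behind these flows also has a cut side. How much capacity must be lost before no balanced flow can be sent at all? Call this amount $b^*$. Computing $b^*$ is known as the *$h$-route $s$-$t$ cut problem* [4, 9]. The same number is the least maximum flow value that can remain after $h-1$ arcs are removed. It is therefore also the optimum of the *network flow interdiction problem* [18, 19] with unit removal costs. The maximum balanced flow value $f^*$ satisfies $b^*\le f^*\le hb^*$, and the question is whether any efficiently computable estimate is substantially better.

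The known approximation ratios are linear. Chuzhoy et al. [4] obtained the ratio $h+1$, and Chestnut and Zenklusen [3] obtained $2(n-1)$ for undirected interdiction with arbitrary removal costs. Burch et al. [2] gave a pseudoapproximation, which may exceed the removal budget.

Interdiction is strongly NP-hard [18, 19]. The lower bounds on its approximability known to us go through the densest subgraph problem or its hypergraph version. Guruganesh et al. [9] and Chestnut and Zenklusen [3] gave such reductions, and Chuzhoy et al. [4] had given one for vertex-disjoint routes. With the theorem of Manurangsi [14], they exclude ratios of the form $n^{1/(\log\log n)^{O(1)}}$ under the Exponential Time Hypothesis (ETH). A ratio $h^{\varepsilon_0}$, for some small $\varepsilon_0>0$, is excluded under a cryptographic assumption [9]. The densest subgraph problem on graphs has an $O(n^{1/4+\varepsilon})$-approximation [1], so its own hardness falls well short of a linear factor.

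This paper determines the exponent. We show that a polynomial-time algorithm that distinguishes $b^*\le m^{\varepsilon}$ from $b^*>m^{1-\varepsilon}$ would imply FPT = W[1] (Theorem 9). Unless this collapse occurs, the ratio $h$ of the maximum balanced flow and the ratio $2(n-1)$ of [3] are optimal up to an arbitrarily small change of the exponent. The assumption FPT $\ne$ W[1] is a worst-case assumption that follows from ETH [5]. We do not prove the result under the weaker assumption P $\ne$ NP.

The main step concerns the smallest set that violates Hall's condition. Finding such a set exactly is known to be W[1]-hard [8]. We encode a clique as a very small violating set. In the absence of a clique, a violating set could still arise by superposing many near-cliques that share their neighbors, and we use a lossless expander to prevent this until the set is almost as large as the whole graph, on a logarithmic scale. The expander is that of Kalev and Ta-Shma [11]. The encoding of a clique by sums over its vertices is related to the Hadamard encoding of Lin [13]. No PCP theorem is used.

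## 2. The Blocking Problem for Balanced Flows

Let $N=(G=(V,A),c,s,t)$ be a directed or undirected network with positive integral capacities $c$, source $s$ and sink $t$. Put $n=|V|$ and $m=|A|$, and let $h$ be a positive integer. A feasible flow $f$ from $s$ to $t$ of value $y$ is *balanced* if

$$|f(a)|\le y/h\qquad(a\in A).\tag{1}$$

Let $f^*$ be the maximum value of a balanced flow. A set $X\subseteq A$ is *blocking* if $N-X$ has no balanced flow of positive value. Our problem is the following.

$(B)$: Minimize $c(X)$ subject to $X\subseteq A$ being blocking.

Its optimal value is denoted by $b^*$.

A *cut* is a set $S\subseteq V$ with $s\in S$ and $t\notin S$. Let $\delta(S)$ be the set of arcs leaving $S$, or, in the undirected case, the set of edges with exactly one end in $S$. Define

$$\tau(S)=\min\{c(\delta(S)-J):J\subseteq\delta(S),\ |J|\le h-1\}.\tag{2}$$

The next proposition is known in substance [4, 12].

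**PROPOSITION 1.**

(i) $X$ is blocking if and only if $|\delta(S)-X|\le h-1$ for some cut $S$.

(ii) $b^*=\min_S\tau(S)$. This is also the least maximum flow value of $N-J$ over all $J\subseteq A$ with $|J|\le h-1$.

(iii) $b^*\le f^*\le hb^*$.

(Proof) By the max-flow min-cut theorem [7], a balanced flow of value $y>0$ exists if and only if

$$\sum_{a\in\delta(S)}\min\{c(a),y/h\}\ge y\qquad\text{for every cut }S.\tag{3}$$

The left side is at most $|\delta(S)|y/h$, with equality for small $y$. Applying this to $N-X$ gives (i). Statement (ii) follows from (i) and the max-flow min-cut theorem.

Condition (3) says that $c(\delta(S)-J)\ge(1-|J|/h)y$ for all $S$ and all $J\subseteq\delta(S)$. Hence

$$f^*=\min\left\{\frac{h}{h-|J|}\,c(\delta(S)-J):S\text{ a cut},\ J\subseteq\delta(S),\ |J|\le h-1\right\}.\tag{4}$$

The factor $h/(h-|J|)$ lies between $1$ and $h$, which gives (iii). □

By (ii), problem $(B)$ is solvable in polynomial time for every fixed $h$. In our instances $h$ grows with the network.

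Let $H=(L,R;E)$ be a bipartite graph, and let $\Gamma(Y)\subseteq R$ be the set of neighbors of $Y\subseteq L$. Call $Y$ *deficient* if $|\Gamma(Y)|<|Y|$. When a deficient set exists, let $\sigma(H)$ be the least size of one.

We reduce from the problem CLIQUE, which asks whether a simple graph $G_0$ with $\nu$ vertices has $k$ pairwise adjacent vertices.

**THEOREM 2** [6]. CLIQUE with parameter $k$ is W[1]-complete. In particular, if it can be solved in time $g(k)\nu^{O(1)}$, where $g$ is computable and the exponent does not depend on $k$, then FPT = W[1].

## 3. Reduction to the Blocking Problem

Fix $\varepsilon$ with $0<\varepsilon<1/2$. Let $(G_0,k)$ be an instance of CLIQUE. We may assume that $k\ge3$ and that $G_0$ has an edge. The reduction has two parts.

Part 1: From $(G_0,k)$ we construct a bipartite graph $H$ for which $\sigma(H)$ is very small if $G_0$ has a $k$-clique and very large otherwise.

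Part 2: From $H$ we construct a directed network with $b^*=\sigma(H)$ and an undirected network with $b^*=2\sigma(H)$.

### 3.1 Construction of Part 1

Put

$$r=\lceil5/\varepsilon\rceil,\qquad M=rk,\qquad D=M+k,\qquad K=k(k-1)/2,\tag{5}$$

$$\theta=\frac1{4k^2},\qquad\lambda=\frac{(M+1)D}{\theta},\qquad q_0=(2\lambda)^{M+1}.\tag{6}$$

Let $q$ be the least prime with $q\ge q_0$ and $q^k\ge\nu$. By Bertrand's postulate,

$$q\le4q_0\,\nu^{1/k}.\tag{7}$$

We also have $q>D$ and $q\ge18k^4$.

Let $\mathbf F$ be the field with $q$ elements, and let $P_d$ be the set of polynomials in $\mathbf F[z]$ of degree less than $d$. Since $|P_k|=q^k\ge\nu$, we may identify the vertices of $G_0$ with distinct elements of $P_k$. Define

$$\varphi(x,u)=z^Mu(z)\bmod(z-x)^M\ \in P_M\qquad(x\in\mathbf F,\ u\in P_k).\tag{8}$$

For $p\in\mathbf F^k$, we write $p_{-i}$ for $p$ without its $i$-th coordinate, and $p_{-ij}$ for $p$ without its $i$-th and $j$-th coordinates. We use three kinds of objects.

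A *point* is a pair $(p,g)\in\mathbf F^k\times P_M$.

An *$i$-line* $(1\le i\le k)$ is a triple $(p_{-i},g,u)$, where $g\in P_M$ and $u$ is a vertex of $G_0$. We call $u$ its *slope*. It *covers* the $q$ points

$$\bigl(p,\ g+\varphi(p_i,u)\bigr)\qquad(p_i\in\mathbf F).\tag{9}$$

An *$(i,j)$-plane* $(1\le i<j\le k)$ is a quadruple $(p_{-ij},g,u,v)$, where $g\in P_M$ and $u,v$ are **adjacent** vertices of $G_0$. It covers the $q^2$ points

$$\bigl(p,\ g+\varphi(p_i,u)+\varphi(p_j,v)\bigr)\qquad(p_i,p_j\in\mathbf F).\tag{10}$$

The *$i$-lines of this plane* are the $q$ lines $(p_{-i},\,g+\varphi(p_j,v),\,u)$ with $p_j\in\mathbf F$. Its *$j$-lines* are the $q$ lines $(p_{-j},\,g+\varphi(p_i,u),\,v)$ with $p_i\in\mathbf F$. Each of these two families covers exactly the points of the plane.

Lines and planes are distinguished by their defining tuples, together with their directions $i$ or $(i,j)$.

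**Construction I:**

Step 1: Let $L$ consist of $2q^2$ copies of every $(i,j)$-plane, for all $i<j$.

Step 2: Let $R$ consist of $2K-1$ copies of every point.

Step 3: Join every copy of a plane to every copy of each point that it covers. Call the resulting graph $H=(L,R;E)$.

### 3.2 Construction of Part 2

An arc is called *light* if its capacity is $1$, and *heavy* if its capacity is $C=2|L|+1$. Both networks below have the vertex set $\{s,t\}\cup L\cup R$.

**Construction II:**

Step 1: The directed network $N_1$ has the following arcs.

- For each $w\in L$, a heavy arc $(s,w)$ and a light arc $(w,t)$.
- For each $ww'\in E$ with $w\in L$, a heavy arc $(w,w')$.
- For each $w'\in R$, a heavy arc $(w',t)$.

For $N_1$ put $h=|L|$.

Step 2: The undirected network $N_2$ is obtained from $N_1$ as follows.

- Replace each arc incident with $s$ or $t$ by two parallel edges of the same capacity as that arc.
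- Replace each arc $(w,w')$ from $L$ to $R$ by the three heavy edges $ww'$, $sw'$ and $wt$.

For $N_2$ put $h=|E|+2|L|-1$.

The network $N_1$ is acyclic. Forcing a direction on undirected edges by auxiliary edges at the terminals is a known device, which is used for this problem in [9].

## 4. The Validity and Complexity

We begin with the expansion property of $\varphi$. It is a form of the theorem of Kalev and Ta-Shma [11] on multiplicity codes, and we include a proof for our parameters. The use of a polynomial of least degree is borrowed from the proof of the joints theorem [10].

**PROPOSITION 3.** If $W\subseteq P_M\times P_k$ and $|W|\le q^{M-1}$, then

$$\bigl|\{(x,\ g+\varphi(x,u)):x\in\mathbf F,\ (g,u)\in W\}\bigr|\ge(1-\theta)\,q\,|W|.\tag{11}$$

(Proof) Identify $(g,u)$ with the polynomial $\psi=g+z^Mu\in P_D$. This identification is one-to-one, and $g+\varphi(x,u)=\psi\bmod(z-x)^M$. We prove the following claim.

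($*$) If $W\ne\emptyset$, then there is $\psi\in W$ such that, for at least $(1-\theta)q$ values of $x$, no other member of $W$ is congruent to $\psi$ modulo $(z-x)^M$.

Such a $\psi$ contributes at least $(1-\theta)q$ pairs to (11) that no other member contributes. So (11) follows from ($*$) by removing $\psi$ and using induction on $|W|$.

For $Q\in\mathbf F[z,y_0,\dots,y_{M-1}]$ and $\psi\in P_D$, write

$$Q[\psi]=Q\bigl(z,\psi,\psi',\dots,\psi^{(M-1)}\bigr)\in\mathbf F[z],$$

where the derivatives are formal. Put $e=\lfloor q/\lambda\rfloor$. Since $e\ge q/(2\lambda)$ and $q\ge q_0$, we have

$$(M+1)De\le\theta q,\qquad e^M>(M+1)D\,q^{M-1}.\tag{12}$$

The polynomials $Q$ of degree less than $e$ in each variable form a space of dimension $e^{M+1}$. For such a $Q$, the degree of $Q[\psi]$ is less than $(M+1)De$. The requirement

$$Q[\psi]=0\qquad(\psi\in W)\tag{13}$$

thus consists of at most $(M+1)De\,q^{M-1}<e^{M+1}$ homogeneous linear equations, and it has a nonzero solution.

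Among all nonzero polynomials satisfying (13), choose $Q$ of least total degree. This degree is less than $(M+1)e$, and hence less than $q$. Since $W\ne\emptyset$, the polynomial $Q$ is not a polynomial in $z$ alone. Let $j$ be the largest index such that $y_j$ occurs in $Q$, and put $Q_1=\partial Q/\partial y_j$.

As the characteristic $q$ exceeds the degree of $Q$, we have $Q_1\ne0$. By the minimality of $Q$, there is $\psi\in W$ with $Q_1[\psi]\ne0$. By (12), $Q_1[\psi]$ has at most $\theta q$ roots.

Let $x\in\mathbf F$ not be a root of $Q_1[\psi]$. Suppose that some $\tilde\psi\in W-\{\psi\}$ is congruent to $\psi$ modulo $(z-x)^M$. Then $\Delta=\tilde\psi-\psi$ vanishes at $x$ to some exact order $\rho$ with $M\le\rho<D$. Since $\rho<q$, the derivative $\Delta^{(i)}$ vanishes at $x$ to the exact order $\rho-i\ge1$ for $0\le i\le j$.

Expand $Q[\psi+\Delta]$ in powers of $\Delta,\Delta',\dots,\Delta^{(j)}$. The linear terms with $i<j$ vanish at $x$ to order greater than $\rho-j$, and so do all terms of degree at least two. Therefore

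$$Q[\tilde\psi]-Q[\psi]\equiv Q_1[\psi]\,\Delta^{(j)}\pmod{(z-x)^{\rho-j+1}}.$$

The left side is zero by (13), while the right side vanishes at $x$ to the exact order $\rho-j$. This contradiction proves ($*$). □

**PROPOSITION 4.**

(i) A set $\Lambda$ of $i$-lines with $|\Lambda|\le q^{M-1}$ covers at least $(1-\theta)q|\Lambda|$ points.

(ii) A set $\Pi$ of $(i,j)$-planes with $|\Pi|\le q^{M-2}$ covers at least $(1-\theta)^2q^2|\Pi|$ points.

(Proof) For (i), divide $\Lambda$ into classes according to $p_{-i}$. Different classes cover disjoint sets of points. Apply Proposition 3 to the pairs $(g,u)$ of each class.

For (ii), divide $\Pi$ into classes according to $(p_{-ij},u)$. Planes in different classes have no common $i$-line. Within one class, the $i$-lines correspond one-to-one to the pairs $(p_j,\,g+\varphi(p_j,v))$. Applying Proposition 3 to the pairs $(g,v)$ of each class, we see that the planes of $\Pi$ have at least $(1-\theta)q|\Pi|$ distinct $i$-lines. They have at most $q|\Pi|\le q^{M-1}$ such lines, so (i) applies and gives (ii). □

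**PROPOSITION 5.** We have $|R|<|L|$, so $\sigma(H)$ is defined. Moreover,

$$q^M\le|L|\le|E|\le k^4q^{M+3k+2}.\tag{14}$$

(Proof) Let $\mu$ be the number of ordered pairs of adjacent vertices of $G_0$, so that $2\le\mu\le q^{2k}$. There are $K\mu q^{M+k-2}$ planes and $q^{M+k}$ points. Hence

$$|L|=2K\mu q^{M+k},\qquad|R|=(2K-1)q^{M+k},\qquad|E|=(2K-1)q^2|L|.$$

The assertions follow, since $4K^2\le k^4$. □

**PROPOSITION 6.** If $G_0$ has a $k$-clique, then $\sigma(H)\le2Kq^k$.

(Proof) Let $u_1,\dots,u_k$ be the vertices of a clique. Consider the set of $q^k$ points

$$U^*=\Bigl\{\Bigl(p,\ \sum_{l=1}^k\varphi(p_l,u_l)\Bigr):p\in\mathbf F^k\Bigr\}.$$

For every $i<j$ and every $p_{-ij}$, the quadruple

$$\Bigl(p_{-ij},\ \sum_{l\ne i,j}\varphi(p_l,u_l),\ u_i,\ u_j\Bigr)$$

is an $(i,j)$-plane, and by (10) it covers only points of $U^*$. These $Kq^{k-2}$ planes have $2Kq^k$ copies in $L$. The copies have at most $(2K-1)q^k$ neighbors, so they form a deficient set. □

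The converse is the central step. A small family of planes that is deficient must cover most of its points in almost exactly the way that a clique does.

**PROPOSITION 7.** If $\sigma(H)\le q^{M-2}$, then $G_0$ has a $k$-clique.

(Proof) Let $Y$ be a deficient set with $|Y|\le q^{M-2}$. Let $\Pi$ be the set of planes that have a copy in $Y$, and let $U$ be the set of points covered by $\Pi$. Then $U\ne\emptyset$ and $|\Pi|\le q^{M-2}$. Also

$$(2K-1)|U|=|\Gamma(Y)|<|Y|\le2q^2|\Pi|.\tag{15}$$

Let $U_{ij}\subseteq U$ be the set of points covered by the $(i,j)$-planes in $\Pi$. From Proposition 4(ii) and (15),

$$\sum_{i<j}|U_{ij}|\ge(1-\theta)^2q^2|\Pi|\ge(1-2\theta)\bigl(K-\tfrac12\bigr)|U|\ge\bigl(K-\tfrac12-2\theta K\bigr)|U|.$$

The number of points of $U$ that are missing from some $U_{ij}$ is therefore at most

$$\sum_{i<j}\bigl(|U|-|U_{ij}|\bigr)\le\bigl(\tfrac12+2\theta K\bigr)|U|.\tag{16}$$

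Next let $\Lambda_i$ be the set of all $i$-lines of all planes in $\Pi$ that have $i$ as one of their two directions. We have $|\Lambda_i|\le q|\Pi|\le q^{M-1}$. By Proposition 4(i), these lines cover at least $(1-\theta)q|\Lambda_i|$ distinct points, all of which lie in $U$. Counted with multiplicity, they cover exactly $q|\Lambda_i|$ points. So the number of points covered by two or more lines of $\Lambda_i$ is at most

$$\theta q|\Lambda_i|\le\frac{\theta}{1-\theta}|U|\le2\theta|U|.\tag{17}$$

Add (16) and the $k$ bounds (17). The total is at most

$$\Bigl(\frac12+2\theta(K+k)\Bigr)|U|=\Bigl(\frac12+\frac{k+1}{4k}\Bigr)|U|<|U|.$$

Hence some point $\omega\in U$ belongs to every $U_{ij}$ and is covered by at most one line of each $\Lambda_i$.

Since $\omega$ belongs to every $U_{ij}$, it is covered by exactly one line of each $\Lambda_i$. Let $u_i$ be the slope of this line. For $i<j$, take an $(i,j)$-plane $(p_{-ij},g,u,v)\in\Pi$ that covers $\omega$. One of its $i$-lines covers $\omega$, belongs to $\Lambda_i$ and has slope $u$, so $u=u_i$. In the same way $v=u_j$. By the definition of a plane, $u_i$ and $u_j$ are adjacent, and in particular distinct. Thus $u_1,\dots,u_k$ form a clique. □

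We turn to Part 2.

**PROPOSITION 8.** We have $b^*=\sigma(H)$ in $N_1$ and $b^*=2\sigma(H)$ in $N_2$.

(Proof) Write $\sigma=\sigma(H)$, and note that $2\sigma<C$. For a cut $S$, put $Y=S\cap L$ and $Z=S\cap R$.

In $N_1$, the set $\delta(S)$ contains $|Y|$ light arcs. The number of its heavy arcs is

$$d(S)=|L|-|Y|+|E(Y,R-Z)|+|Z|,$$

where $E(Y,R-Z)$ is the set of edges of $H$ between $Y$ and $R-Z$. Each vertex of $\Gamma(Y)$ lies in $Z$ or is an end of an edge in $E(Y,R-Z)$. Hence

$$d(S)\ge|L|-|Y|+|\Gamma(Y)|,\quad\text{with equality if }Z=\Gamma(Y).\tag{18}$$

If $d(S)\ge|L|=h$, then some heavy arc is not discarded in (2), and $\tau(S)\ge C$.

If $d(S)\le|L|-1$, then $Y$ is deficient by (18). The best choice in (2) discards all heavy arcs and as many light arcs as possible, so

$$\tau(S)=d(S)+|Y|-(|L|-1)\ge|\Gamma(Y)|+1.\tag{19}$$

Any $|\Gamma(Y)|+1$ vertices of $Y$ form a deficient set, and therefore $\tau(S)\ge\sigma$.

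Conversely, take a smallest deficient set $Y$ and put $Z=\Gamma(Y)$. Then equality holds in (18) and (19), and $\tau(S)=|\Gamma(Y)|+1\le|Y|=\sigma$. By Proposition 1(ii), $b^*=\sigma$ in $N_1$.

In $N_2$, consider the three edges $ww'$, $sw'$ and $wt$ that replace an arc $(w,w')$. All three belong to $\delta(S)$ if $w\in S$ and $w'\notin S$. In each of the other three cases, exactly one belongs to $\delta(S)$. So $\delta(S)$ has $|E|+2d(S)$ heavy edges and $2|Y|$ light edges, while $h-1=|E|+2(|L|-1)$.

It follows that $\tau(S)\ge C$ if $d(S)\ge|L|$, and that otherwise $\tau(S)$ is exactly twice its value (19) in $N_1$. Hence $b^*=2\sigma$ in $N_2$. □

To make $N_2$ simple, replace every edge by a path of two edges, each with the capacity of the original edge, and keep $h$ unchanged. By Proposition 1(i) and Menger's theorem, a set is blocking exactly when its removal leaves fewer than $h$ edge-disjoint paths from $s$ to $t$. So this replacement does not change $b^*$. From now on $N_2$ denotes the simple network.

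We can now state the main result.

**THEOREM 9.** Let $0<\varepsilon<1/2$ be fixed. Unless FPT = W[1], no polynomial-time algorithm distinguishes between the instances of $(B)$ with

$$b^*\le m^{\varepsilon}\qquad\text{and those with}\qquad b^*>m^{1-\varepsilon}.$$

This holds for acyclic directed networks and for simple undirected networks, even if $n\le m$, $h\le m$, and all capacities belong to $\{1,C\}$ for one integer $C\le m$.

(Proof) Let $N$ be $N_1$ or $N_2$. It satisfies the stated restrictions. Its number of arcs satisfies

$$|E|\le m\le2\bigl(4|L|+3|E|+2|R|\bigr)\le18|E|.$$

By (14), $q\ge18k^4$ and $k\ge3$, we obtain

$$q^{rk}\le m\le q^{M+3k+3}\le q^{(r+4)k}.\tag{20}$$

If $G_0$ has a $k$-clique, then Propositions 6 and 8 give

$$b^*\le4Kq^k\le q^{2k}\le m^{2/r}\le m^{\varepsilon}.$$

If it has none, then Propositions 7 and 8 give

$$b^*>q^{M-2}\ge q^{(r-1)k}\ge m^{1-5/(r+4)}\ge m^{1-\varepsilon}.$$

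Finally, by (7) and (20),

$$m\le(4q_0)^{(r+4)k}\,\nu^{\,r+4}.\tag{21}$$

Here $r$ depends only on $\varepsilon$, and $q_0$ depends only on $k$ and $\varepsilon$. The network can be constructed in time polynomial in $m$ and $\nu$. A polynomial-time algorithm as in the statement would thus solve CLIQUE in time $g(k)\nu^{O(1/\varepsilon)}$ for a computable function $g$. By Theorem 2, this implies FPT = W[1]. □

**COROLLARY 10.** Let $0<\varepsilon<1$ be fixed, and assume FPT $\ne$ W[1]. Then no polynomial-time algorithm approximates the optimal value of

(i) problem $(B)$, that is, the $h$-route $s$-$t$ cut problem, within $h^{1-\varepsilon}$, $n^{1-\varepsilon}$ or $m^{1-\varepsilon}$;

(ii) network flow interdiction with unit removal costs and budget $h-1$, within any of the same factors;

(iii) the smallest deficient set problem in a bipartite graph $(L,R;E)$, within $|E|^{1-\varepsilon}$.

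Statements (i) and (ii) hold for both directed and undirected networks.

(Proof) Apply Theorem 9 with $\varepsilon/2$ in place of $\varepsilon$. An estimate between $b^*$ and $m^{1-\varepsilon}b^*$ is at most $m^{1-\varepsilon/2}$ in the first case of the theorem, and exceeds $m^{1-\varepsilon/2}$ in the second. Since $h\le m$ and $n\le m$, this proves (i). Statement (ii) follows from Proposition 1(ii). Statement (iii) follows from (i) for $N_1$, because there $b^*=\sigma(H)$ and $|E|\le m$. □

We close with a small example of Part 2, which shows the information that the balanced flow value misses.

**EXAMPLE:** Let $|L|=2d$ and $|R|=d$ with $d\ge2$. Divide $L$ into $d$ pairs, and join both members of each pair to a vertex of $R$, using different vertices for different pairs. Let $H$ be any bipartite graph on $L\cup R$ that contains these $2d$ edges, and form $N_1$, so that $h=2d$.

Send two units along every arc $(s,w)$. Let one unit continue along the light arc $(w,t)$, and the other through the vertex of $R$ assigned to $w$. No arc carries more than two units, so this is a balanced flow of value $4d$. Taking $S=V-\{t\}$ in (4), with $J$ the set of the $d$ arcs from $R$ to $t$, shows that $f^*=4d$ for every such $H$.

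If $H$ has no further edges, then $b^*=\sigma(H)=2$, and so $f^*=hb^*$. If $H$ is complete bipartite, then $b^*=d+1$, and so $f^*<4b^*$. The same balanced flow value therefore occurs at both ends of the range in Proposition 1(iii), up to a constant factor. By Corollary 10, unless FPT = W[1], no polynomial-time algorithm can narrow this range to $h^{1-\varepsilon}$ on all networks.
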